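# A Short Proof of the Finite Sample Guarantee for PCA in Non-Isotropic and Data-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaswani and Narayanamurthy (2017) bounded the subspace error of Principal Component Analysis (PCA) when the noise is non-isotropic and partly a linear function of the signal. We give a short, self-contained proof of their theorem. Instead of expanding the sample covariance into signal-noise products and bounding each one, we control all the noise with a single concentration estimate. The argument invokes no perturbation theorem and no matrix concentration theorem, and it needs neither Lieb's concavity theorem nor the Golden–Thompson inequality. We also examine a sub-Gaussian property of the signal that the original proof takes for granted. The theorem can fail without it, but it is unnecessary once the number of samples is of order $r\log n$.

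## 1 Introduction

PCA estimates a low-dimensional signal subspace from the leading eigenvectors of a sample covariance matrix. Its classical finite sample analysis, such as Nadler's [5], concerns isotropic noise that is independent of the signal. Missing entries, and the errors made by subspace tracking algorithms, produce noise with neither property. Vaswani and Narayanamurthy [1, Theorem 2.13] obtained a guarantee that covers such noise. The subject of this paper is a simpler proof of that guarantee.

*Notation.* A prime denotes transposition and $\|\cdot\|$ is the Euclidean or spectral norm. In the semidefinite order $\preceq$, a scalar stands for that multiple of $I$. Logarithms are natural. For a sequence indexed by $t=1,\dots,\alpha$, put
$$\langle X_t\rangle:=\frac1\alpha\sum_t X_t,\qquad \operatorname{dev}(X_t):=\|\langle X_t-\mathbb E X_t\rangle\|.$$
The sub-Gaussian norm $\|x\|_\psi$ is the infimum of the $\kappa>0$ such that $\mathbb E\exp((u'x)^2/\kappa^2)\le2$ for all unit vectors $u$. It agrees with the norm used in [1, 6] up to numerical factors.

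*Problem Setting.* Let $1\le r<n$, and let $[P\ P_\perp]$ be an $n\times n$ orthogonal matrix in which $P$ has $r$ columns. The observations are
$$y_t=\ell_t+w_t+v_t,\qquad \ell_t=Pa_t,\qquad w_t=M_t\ell_t,\qquad t=1,\dots,\alpha .$$
The matrices $M_t$ are deterministic and unknown. We call $\ell_t$ the signal, $w_t$ the data-dependent noise and $v_t$ the uncorrelated noise.

*The SVD solution.* The columns of the estimate $\hat P$ are $r$ leading orthonormal eigenvectors of $D:=\langle y_ty_t'\rangle$. Its error is
$$\mathrm{SE}:=\|(I-\hat P\hat P')P\|=\|P_\perp'\hat P\|\le1 .$$
The two norms agree because each has square $1-\sigma_{\min}(P'\hat P)^2$.

*Related Work.* The problem was introduced in [2] and developed in [3, 1, 4]. The proofs we know of combine the Davis–Kahan theorem with a separate concentration bound for each product of signal and noise terms. Sec. 3 compares them with ours and credits the ideas we use.

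*Contributions.* We prove both the bounded and the sub-Gaussian case of the theorem of [1], with the same error bound and a smaller failure probability. The main observation is that, with $z_t:=w_t+v_t$, the whole effect of the noise on one sample is the symmetric matrix
$$Z_t:=y_ty_t'-\ell_t\ell_t'=y_tz_t'+z_t\ell_t' . \tag{1}$$
Its variance takes one line to bound and already has the required size. The matrix tail bound we need follows from the concavity of a function of one real variable.

One point about the statement needs care. In [1], a signal with bounded coordinates is treated as having a dimension-free sub-Gaussian norm. This can fail when the coordinates are dependent, and so can the theorem (Example 2.7). We prove the theorem with that property, as [1] uses it. We also prove it without that property when $\alpha\gtrsim r\log n$, a threshold that is optimal up to a constant.

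*Paper Organization.* Sec. 2 states the results and outlines the proof, Sec. 3 discusses earlier work, and Sec. 4 concludes. Complete proofs are in Appendices A–C.

## 2 Main Results

### 2.1 Basic assumptions

The following assumption is in force throughout.

**Assumption 2.1.** The pairs $(a_t,v_t)$ have mean zero and are independent over $t$. They satisfy $\mathbb E a_ta_t'=\Lambda$, $\mathbb Ev_tv_t'=\Sigma_v$ and $\mathbb Ea_tv_t'=0$, where $\Lambda$ is diagonal and positive definite. For some $q,b\in[0,1)$ there are factorizations $M_t=M_{2,t}M_{1,t}$ with
$$\|M_{1,t}P\|\le q,\qquad\|M_{2,t}\|\le1,\qquad\|\langle M_{2,t}M_{2,t}'\rangle\|\le b .$$

Within a pair, $a_t$ and $v_t$ may be dependent.

**Definition 2.2.** Let $\lambda^-$ and $\lambda^+$ be the smallest and largest eigenvalues of $\Lambda$. As in [1], set
$$f:=\frac{\lambda^+}{\lambda^-},\qquad\lambda_v^+:=\|\Sigma_v\|,\qquad g:=\max\Big(\frac{\lambda_v^+}{\lambda^-},\sqrt{\frac{\lambda_v^+}{\lambda^-}f}\Big),$$
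$$\lambda_{v,P}^-:=\lambda_{\min}(P'\Sigma_vP),\quad\lambda^+_{v,\rm rest}:=\lambda_{\max}(\Sigma_v-PP'\Sigma_vPP'),\quad\lambda_{v,P,P_\perp}:=\|P_\perp'\Sigma_vP\| .$$
We abbreviate the bias and the loss in the eigenvalue gap by
$$B:=\frac{\lambda_{v,P,P_\perp}}{\lambda^-}+\sqrt b(2q+q^2)f,\qquad G:=\frac{\lambda^+_{v,\rm rest}-\lambda^-_{v,P}}{\lambda^-}+\sqrt b(2q+q^2)f .$$

Fix numerical constants $C_0\ge1$ and $c\ge3500\,C_0^2$. We have not tried to optimize constants.

**Assumption 2.3 (Bounded signal and noise).** Almost surely, $(a_t)_j^2\le\eta\Lambda_{jj}$ and $\|v_t\|^2\le r_v\lambda_v^+$ for all $j,t$. In addition, at least one of the following holds:

- (i) $\|a_t\|_\psi\le C_0\sqrt{\eta\lambda^+}$ for all $t$;
- (ii) $\alpha\ge4400\,\eta r\log n$.

Taking expectations shows that $\eta\ge1$. Alternative (i) is the property that [1, Appendix B] regards as part of element-wise boundedness. By Hoeffding's lemma it holds, for example, when the coordinates of $a_t$ are independent.

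**Assumption 2.4 (Sub-Gaussian signal and noise).** For all $t$, $\|a_t\|_\psi\le C_0\sqrt{\lambda^+}$ and $\|v_t\|_\psi\le C_0\sqrt{\lambda_v^+}$.

### 2.2 Results for only one type of noise

In the bounded case, the sampling error is measured by
$$d_v:=c\sqrt\eta\,g\sqrt{\frac{\max(r_v,r)\log n}{\alpha}},\qquad d_w:=c\sqrt\eta\,qf\sqrt{\frac{r\log n}{\alpha}},\qquad d_{\rm denom}:=c\eta f\sqrt{\frac{r+\log n}{\alpha}} .$$

**Corollary 2.5.** Under Assumption 2.3, each bound below holds with probability at least $1-4n^{-10}$, provided its denominator is positive.

1. If all $w_t=0$, then
$$\mathrm{SE}\le\frac{\lambda_{v,P,P_\perp}/\lambda^-+d_v}{1-(\lambda^+_{v,\rm rest}-\lambda^-_{v,P})/\lambda^--d_v-d_{\rm denom}} .$$
2. If all $v_t=0$, then
$$\mathrm{SE}\le\frac{\sqrt b(2q+q^2)f+d_w}{1-\sqrt b(2q+q^2)f-d_w-d_{\rm denom}} .$$

These are the cases $q=0$ and $\Sigma_v=0$ of the next theorem.

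### 2.3 The general result

**Theorem 2.6** (cf. [1, Theorem 2.13]).

1. Let Assumption 2.3 hold and put $d:=\max(d_v,d_w)$. If $G+d+d_{\rm denom}<1$, then with probability at least $1-4n^{-10}$,
$$\mathrm{SE}\le\frac{B+d}{1-G-d-d_{\rm denom}} . \tag{2}$$
2. Let Assumption 2.4 hold and put $d:=c\max(\lambda_v^+/\lambda^-,f)\sqrt{n/\alpha}$. Then the same statement holds with probability at least $1-2e^{-n}$. Here $d_{\rm denom}$ may be any nonnegative number, including zero.

The hypothesis in [1] has $3\sqrt b\,qf$ in place of the term $\sqrt b(2q+q^2)f$ of $G$, so it implies ours. The further conditions in [1], namely $\alpha^3>\max(r_v,r)\log n$, $r_v\le Cn$ and $\lambda^+,\lambda_v^+=O(1)$, are not needed.

*Proof Outline.* Multiplying the eigenvector equation by $P_\perp'$ bounds $\mathrm{SE}$ in terms of three blocks of $D$. The means of these blocks give $B$ and $G$. In the sub-Gaussian case, the remaining error is $\|D-\mathbb ED\|$, and one covariance bound for $y_t$ controls it.

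In the bounded case, $d$ must vanish with the noise, so we subtract the signal covariance and bound $\operatorname{dev}(Z_t)$. When $\alpha\gtrsim r\log n$, a tail bound applies directly to (1). With fewer samples the cross terms need no cancellation, and we apply the tail bound to $z_tz_t'$ instead.

### 2.4 The role of alternatives (i) and (ii)

**Example 2.7.** Part 1 fails for every fixed $c$ if both (i) and (ii) are dropped, even with failure probability $10n^{-10}$.

Let $r$ be a large power of two, $n=2r$, $\alpha=\lfloor r\log n\rfloor$ and $M_t=0$. Let $u_1,\dots,u_r\in\{\pm1\}^r$ be the columns of a Hadamard matrix. Draw $a_t$ uniformly from $\{\pm u_1,\dots,\pm u_r\}$. Independently, draw $v_t$ uniformly from the unit sphere of $\operatorname{span}(P_\perp)$.

Then $\Lambda=I$, $\eta=f=1$, $r_v=r$, $B=0$ and $G=\lambda_v^+=1/r$. Both $d$ and $d_{\rm denom}$ tend to zero as $r\to\infty$. So all the hypotheses printed in [1] hold, and the right side of (2) tends to zero.

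However, with probability $(1-1/r)^\alpha\ge4^{-\log n}\ge n^{-2}$, neither $u_1$ nor $-u_1$ is drawn. On this event $Pu_1$ is orthogonal to every $y_t$. The $v_t$ make the rank of $D$ at least $r$ almost surely, so the columns of $\hat P$ lie in the span of the $y_t$. Hence $\mathrm{SE}=1$.

## 3 Discussion of Related Work

*Comparison with the proof in [1].* The table lists what each argument uses.

| | Proof in [1] | This proof |
|---|---|---|
| Concentration estimates, bounded case | one for the signal, four for the noise | one for the signal, one for the noise |
| Concentration estimates, sub-Gaussian case | five | one |
| Perturbation step | Davis–Kahan [7] and Weyl | the eigenvector equation and Courant–Fischer |
| Bias terms | matrix Cauchy–Schwarz, twice | one scalar estimate |
| Matrix tail bound | rectangular Bernstein [8], which rests on Lieb's theorem | proved here by differentiating twice |
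| Sub-Gaussian tail bound | [6, Theorem 5.39] and a bilinear variant | the quadratic version only, proved here |

Treating the noise as a whole also covers two steps that are incomplete in [1]. First, the expansion in its Appendix A omits $\langle w_tv_t'+v_tw_t'\rangle$, which (1) includes automatically. Second, the linear term of the Bernstein bound in its Appendix B carries an extra factor $1/\alpha$. Without that factor, the calculation needs $\alpha\gtrsim r\log n$ rather than $\alpha^3\gtrsim r\log n$. Step 3 of our Appendix A covers the missing range.

*Discussion of [3] and [4].* Both papers bound the terms one at a time, as [1] does. The later paper [4, Theorem 2.3] assumes only a norm bound on $a_t$. Its denominator contains a term of order $f\sqrt{r\log n/\alpha}$, so it requires $\alpha\gtrsim f^2r\log n$. We take from [1, 3] the idea of subtracting the empirical signal covariance rather than its mean.

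*Sources of the tools.* We claim no novelty for the statements of the auxiliary inequalities.

- Inequality (3) below is a form of the $\sin\theta$ theorem, obtained by the residual argument of Davis and Kahan [7].
- Lemma A.3 is the standard net argument; see [6].
- Lemma A.2 is a weak form of the matrix Bernstein inequality [8], and its proof follows the trace exponential method of Ahlswede and Winter [9].

The step of [9] that uses Golden–Thompson is replaced here by concavity along a parabola. We have not seen this device elsewhere, but the second derivative estimate behind it is well known. That estimate occurs in Itô calculus proofs of matrix martingale bounds, for example [12, Lemma 3.9]. Close relatives drive the elementary approaches to matrix concentration in [10, 11].

## 4 Conclusions and Future Work

The guarantee of [1] follows from the eigenvector equation, one estimate for the signal and one for the total noise. The distinction between the two kinds of noise enters only in computing means and sizes. Under alternative (ii), the proof gives the slightly stronger bound $\mathrm{SE}\le(B+d)/(1-G)$.

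The proof of Lemma A.2 uses independence only through conditional means and variances. It may therefore be useful for the autoregressive signal model suggested in [1].

## Appendix A. Proof of Main Result: Bounded Case

Rescale the data so that $\lambda^-=1$, and write $\nu:=\lambda_v^+$ and $F:=f+\nu$. The matrix $\Sigma_v-PP'\Sigma_vPP'$ is at most $\Sigma_v$, and its $P_\perp$ block is $P_\perp'\Sigma_vP_\perp$. Hence
$$\|P_\perp'\Sigma_vP_\perp\|\le\lambda^+_{v,\rm rest}\le\nu .$$
In particular $G\ge-\nu$, so in both parts of the theorem the hypothesis gives $d+d_{\rm denom}<1+\nu\le F$.

**Lemma A.1.** Suppose that $\|D-PSP'-\mathbb E\langle Z_t\rangle\|\le\epsilon$ for a symmetric matrix $S\succeq1-\tau$. Then
$$(1-G-\tau-2\epsilon)\,\mathrm{SE}\le B+\epsilon .$$

*Proof.* Write $D\hat P=\hat P\hat\Lambda$. By Courant–Fischer, $\hat\Lambda\succeq\lambda_{\min}(P'DP)\ge0$. Taking norms in
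$$(P_\perp'\hat P)\hat\Lambda=(P_\perp'DP)(P'\hat P)+(P_\perp'DP_\perp)(P_\perp'\hat P)$$
gives
$$\big(\lambda_{\min}(P'DP)-\|P_\perp'DP_\perp\|\big)\,\mathrm{SE}\le\|P_\perp'DP\| . \tag{3}$$

Put $N:=\langle M_tP\rangle$ and $W:=\langle M_tP\Lambda P'M_t'\rangle$. Since $v_t$ is uncorrelated with both $\ell_t$ and $w_t$,
$$\mathbb E\langle Z_t\rangle=\Sigma_v+N\Lambda P'+P\Lambda N'+W .$$
For a unit vector $u$, we have $\langle\|P'M_t'u\|^2\rangle\le q^2\langle\|M_{2,t}'u\|^2\rangle\le bq^2$. Thus $\|N\|\le\sqrt b\,q$ and $0\preceq W\preceq bq^2f$. Reading off the blocks,
$$\begin{aligned}\lambda_{\min}(P'DP)&\ge1-\tau+\lambda^-_{v,P}-2\sqrt b\,qf-\epsilon,\\ \|P_\perp'DP_\perp\|&\le\lambda^+_{v,\rm rest}+bq^2f+\epsilon,\\ \|P_\perp'DP\|&\le\lambda_{v,P,P_\perp}+\sqrt b\,qf+bq^2f+\epsilon .\end{aligned}$$
Substitute these in (3) and use $b\le\sqrt b$. ∎

The next two lemmas are proved in Appendix B. Set $h:=\sqrt{11\log n/\alpha}$.

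**Lemma A.2.** Let $X_t$ be independent symmetric matrices of a common size at most $n$, with $h^2\|X_t\|\le\epsilon$ and $h^2\,\mathbb EX_t^2\preceq\epsilon^2$. Then $\operatorname{dev}(X_t)\le10\epsilon$ with probability at least $1-2n^{-10}$.

**Lemma A.3.** Let $x_t\in\mathbb R^m$ be independent, with $\|x_t\|_\psi\le\kappa$. If $s>0$ and $\theta:=\sqrt{(3m+s)/\alpha}\le1$, then $\operatorname{dev}(x_tx_t')\le4\kappa^2\theta$ with probability at least $1-2e^{-s}$.

*Proof of Theorem 2.6, part 1.* We have $D=PSP'+\langle Z_t\rangle$ with $S:=\langle a_ta_t'\rangle$. By Lemma A.1, it is enough to bound $S$ from below and $\operatorname{dev}(Z_t)$ from above. Each bound uses one event, with failure probability at most $2n^{-10}$.

*Step 1: scales.* Define
$$\rho^2:=\eta rh^2,\qquad\sigma^2:=q^2f+\nu,\qquad k^2:=\eta h^2\big(q^2fr+\nu\max(r_v,r)\big),\qquad\delta:=k\sqrt F .$$
The assumptions and these definitions give
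$$h\|\ell_t\|\le\rho\sqrt F,\quad h\|z_t\|\le\sqrt2\,k,\quad\mathbb Ez_tz_t'\preceq\sigma^2,\quad\mathbb Ey_ty_t'\preceq4F,\quad\rho\sigma\le k . \tag{4}$$
Both $\nu f$ and $\nu^2$ are at most $g^2$, so
$$\delta^2\le\eta h^2\big(q^2f^2r+3g^2\max(r_v,r)\big)\le44(d/c)^2 .$$
Therefore $\delta\le d/500$. In particular $\delta\le F$, which gives $k\le\sqrt F$ and $k^2\le\delta$.

*Step 2: the signal.* Suppose that (i) holds, and let $\beta:=\sqrt{(r+\log n)/\alpha}$. Since $r+\log n\le4r\log n$, we have $d\ge c\nu\beta/2$. Also $d_{\rm denom}\ge cf\beta$, so $d+d_{\rm denom}<F$ forces $\beta<2/c$. Lemma A.3 therefore applies to $a_t$ with $s=10\log n$, and gives
$$\|S-\Lambda\|\le4\sqrt{10}\,C_0^2\eta f\beta\le d_{\rm denom},\qquad\text{so}\qquad1-d_{\rm denom}\preceq S\preceq2F . \tag{5}$$

If instead (ii) holds, then $\rho\le1/20$. The positive semidefinite matrices $\Lambda^{-1/2}a_ta_t'\Lambda^{-1/2}$ have mean $I$ and norm at most $\eta r$. Lemma A.2 with $\epsilon=\rho$ gives
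$$S\succeq(1-10\rho)\Lambda\succeq1-10\rho . \tag{6}$$

*Step 3: the noise.* We show that $\operatorname{dev}(Z_t)\le50\delta$.

Let $\rho\le1$. By (1), $Z_t^2=Z_tZ_t'\preceq2\|z_t\|^2y_ty_t'+2\|\ell_t\|^2z_tz_t'$ and $\|Z_t\|\le2\|\ell_t\|\|z_t\|+\|z_t\|^2$. So (4) gives
$$h^2\,\mathbb EZ_t^2\preceq16k^2F+2\rho^2\sigma^2F\le18\delta^2,\qquad h^2\|Z_t\|\le2\sqrt2\,\delta+2k^2\le5\delta .$$
Now apply Lemma A.2 with $\epsilon=5\delta$.

Let $\rho>1$. Then (ii) fails, so (5) is available, and $\sigma\le k$. Lemma A.2, applied to $z_tz_t'$ with $\epsilon=2k^2$, gives $\|\langle z_tz_t'\rangle\|\le21k^2$. For a unit vector $u$, we have $u'Z_tu=2(u'\ell_t)(u'z_t)+(u'z_t)^2$. By Cauchy–Schwarz,
$$\|\langle Z_t\rangle\|\le2\sqrt{2F\cdot21k^2}+21k^2\le34\delta,\qquad\|\mathbb E\langle Z_t\rangle\|\le2\sqrt F\,k+k^2\le3\delta .$$
Adding these proves the claim.

*Step 4: conclusion.* Under (i), use Lemma A.1 with $\tau=d_{\rm denom}$ and $\epsilon=50\delta\le d/2$. This gives (2), and completes the proof in the setting used by [1].

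Under (ii), use Lemma A.1 with $\tau=10\rho\le1/2$, from (6), and $\epsilon=50\delta$. Since $\mathrm{SE}\le1$,
$$(1-G-\tau)\,\mathrm{SE}\le B+150\delta . \tag{7}$$
Both $B$ and $G$ are at most $\nu+3qf\le4\sigma\sqrt F$. So (7) implies $\mathrm{SE}/2\le8\sigma\sqrt F+150\delta$. Multiplying by $2\tau=20\rho\le1$ and using $\rho\sigma\le k$ gives $\tau\,\mathrm{SE}\le310\delta$. Returning to (7),
$$(1-G)\,\mathrm{SE}\le B+460\delta\le B+d,$$
which implies (2). ∎

## Appendix B. Proof of Concentration Bounds

*Proof of Lemma A.2.* We first show that, for symmetric $A$ and $H$ with $\|H\|\le2/5$,
$$\operatorname{tr}e^{A+H}\le\operatorname{tr}\big(e^A(I+H+H^2)\big). \tag{8}$$
Join $A$ to $A+H$ by the parabola $\Gamma(s):=A+sH+s(1-s)H^2$, $0\le s\le1$. Dots denote derivatives in $s$. Since $\dot\Gamma=H(I+(1-2s)H)$,
$$\dot\Gamma^2\preceq(7/5)^2H^2\preceq2H^2=-\ddot\Gamma .$$

Let $\phi:=\operatorname{tr}e^\Gamma$. The formula $\frac{d}{ds}e^\Gamma=\int_0^1e^{x\Gamma}\dot\Gamma e^{(1-x)\Gamma}dx$ gives $\dot\phi=\operatorname{tr}(\dot\Gamma e^\Gamma)$. Differentiate again, and evaluate in an orthonormal eigenbasis of $\Gamma(s)$, with eigenvalues $\mu_i$:
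$$\ddot\phi=\operatorname{tr}(\ddot\Gamma e^\Gamma)+\sum_{i,j}(\dot\Gamma_{ij})^2\int_0^1e^{x\mu_i+(1-x)\mu_j}dx\le\operatorname{tr}\big((\ddot\Gamma+\dot\Gamma^2)e^\Gamma\big)\le0 .$$
Here we bounded each integral by $(e^{\mu_i}+e^{\mu_j})/2$, using convexity of the scalar exponential. Thus $\phi(1)\le\phi(0)+\dot\phi(0)$, which is (8).

We may assume $\epsilon>0$. The matrices $H_t:=h^2(X_t-\mathbb EX_t)/(5\epsilon)$ are centered, with $\|H_t\|\le2/5$ and $\mathbb EH_t^2\preceq h^2$. Apply (8) with $A=H_1+\dots+H_{t-1}$ and $H=H_t$. By independence, adding $H_t$ multiplies the expected trace exponential by at most $1+h^2$. Therefore
$$\mathbb E\operatorname{tr}e^{H_1+\dots+H_\alpha}\le ne^{\alpha h^2}.$$
By Markov's inequality, $\lambda_{\max}(\langle H_t\rangle)>2h^2$ has probability at most $ne^{-\alpha h^2}=n^{-10}$. The same holds for $-H_t$. Outside these two events, $\operatorname{dev}(X_t)\le10\epsilon$. ∎

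*Proof of Lemma A.3.* Fix a unit vector $u$ and put $\xi_t:=(u'x_t)^2/\kappa^2$. Since $\theta\le1$, the exponential series gives
$$\mathbb Ee^{\pm\theta\xi_t}\le1\pm\theta\,\mathbb E\xi_t+\theta^2\,\mathbb E(e^{\xi_t}-1)\le\exp(\pm\theta\,\mathbb E\xi_t+\theta^2).$$
By Markov's inequality, $\operatorname{dev}(\xi_t)>2\theta$ has probability at most $2e^{-\alpha\theta^2}=2e^{-3m-s}$.

The unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m\le e^{3m}$ points. Every symmetric $A$ satisfies $\|A\|\le2\max_u|u'Au|$, with the maximum taken over this net [6, Lemmas 5.2 and 5.4]. A union bound completes the proof. ∎

## Appendix C. Proof of Main Result: Sub-Gaussian Case

*Proof of Theorem 2.6, part 2.* Keep the normalization of Appendix A. Since $y_t=(P+M_tP)a_t+v_t$, we have $\|y_t\|_\psi\le3C_0\sqrt{\max(f,\nu)}$. The inequality $d<F\le2\max(f,\nu)$ forces $4n\le\alpha$. Lemma A.3 with $m=s=n$ gives, with probability at least $1-2e^{-n}$,
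$$\|D-\mathbb ED\|\le72\,C_0^2\max(f,\nu)\sqrt{n/\alpha}\le d/2 .$$
As $\mathbb ED=P\Lambda P'+\mathbb E\langle Z_t\rangle$, Lemma A.1 with $S=\Lambda$, $\tau=0$ and $\epsilon=d/2$ proves (2). ∎

## References

[1] N. Vaswani and P. Narayanamurthy, "Finite sample guarantees for PCA in non-isotropic and data-dependent noise," arXiv:1709.06255, 2017.

[2] N. Vaswani and H. Guo, "Correlated-PCA: Principal components' analysis when data and noise are correlated," in *Adv. Neural Info. Proc. Sys.*, 2016.

[3] N. Vaswani and P. Narayanamurthy, "PCA in data-dependent noise (correlated-PCA): Nearly optimal finite sample guarantees," arXiv:1702.03070, 2017.

[4] P. Narayanamurthy and N. Vaswani, "Fast robust subspace tracking via PCA in sparse data-dependent noise," arXiv:2006.08030, 2020.

[5] B. Nadler, "Finite sample approximation results for principal component analysis: A matrix perturbation approach," *Ann. Statist.*, vol. 36, pp. 2791–2817, 2008.

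[6] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*, Cambridge Univ. Press, pp. 210–268, 2012.

[7] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, pp. 1–46, 1970.

[8] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[9] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inform. Theory*, vol. 48, pp. 569–579, 2002.

[10] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, "Matrix concentration inequalities via the method of exchangeable pairs," *Ann. Probab.*, vol. 42, pp. 906–945, 2014.

[11] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," arXiv:1506.04711, 2015.

[12] "Delocalization and bulk universality for finite-volume Anderson models at weak disorder," arXiv:2612.36895, 2026.
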